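# THE LAST-ITERATE RATE OF THE EXTRAGRADIENT ALGORITHM WITH A RESCALED SECOND STEP FOR MONOTONE MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Cho and Yao multiply the second step size of an extragradient scheme by a factor $\delta$. We determine the effect of this factor on the rate of the last iterate when both subproblems are solved over the feasible set. The problems are solvable equilibrium problems in a real Hilbert space with bifunction $\langle Ax,y-x\rangle+h(y)-h(x)$, where $A$ is monotone and $L$-Lipschitz on the whole space and $h$ is convex and continuous. For a constant step size $\lambda$, the last-iterate residual is $O(n^{-1/2})$, uniformly over this class, if and only if $\lambda L<1$ and $\delta(1+\lambda^2L^2)<2$. The exponent cannot be improved. The rate persists for non-monotonic step sizes of bounded variation that stay in a compact part of this range. To our knowledge, it was previously known for nonlinear operators only when $\delta=1$.

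**Keywords.** Equilibrium problem; Extragradient method; Last-iterate rate; Mixed variational inequality; Non-monotonic step size.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$. The equilibrium problem [1] for a bifunction $f$ reads

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in C. \tag{EP}$$

We write $\mathrm{EP}(f)$ for its solution set and consider bifunctions of the form

$$f(x,y)=\langle Ax,y-x\rangle+h(y)-h(x), \tag{1.1}$$

with $A$ monotone and $L$-Lipschitz and $h$ convex. This class contains monotone variational inequalities, composite convex-concave saddle point problems, and the Nash–Cournot model of [2].

The extragradient method of Korpelevich [3], carried over to (EP) in [2], takes a trial step and then a correction step with the same step size $\lambda_n$. Tan, Cho and Yao [4] use $\delta\lambda_n$ in the correction step. They combine this with the half-space of Censor, Gibali and Reich [5], with inertia, and with a non-monotonic step size rule that has a tolerance $\mu\in(0,1)$. They prove convergence for $0<\delta<2/(1+\mu)$ and report faster runs with $\delta=1.5$. Factors $\delta<1$ are also in use, for instance in the EG+ method [6].

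The only rate in [4] requires strong pseudomonotonicity. For merely monotone problems, their descent inequality bounds the *smallest* of the first $n$ residuals by $O(n^{-1/2})$. This suggests the following question.

> *For which $\delta$ does the last iterate attain the rate of the best one?*

For $\delta=1$ the answer is known. Golowich et al. [7] obtained the rate $O(n^{-1/2})$ without constraints when $A$ has a Lipschitz derivative, together with a matching lower bound. Gorbunov, Loizou and Gidel [8] removed the smoothness assumption, and Cai, Oikonomou and Zheng [9] treated constraints. Mixed problems are covered by Tran-Dinh and Nguyen-Trung [10] and by Upadhyaya, Latafat and Giselsson [11]. See [12] for self-adaptive step sizes.

For $\delta\ne1$ we know of last-iterate rates on merely monotone problems only in the affine unconstrained case: [8, Theorem D.1] for $\delta\le1/2$, and [13] for special step size schedules. In [10], factors $\delta<1$ are admitted in the best-iterate bounds, but the last-iterate bounds take $\delta=1$. The obstacle is that the proofs in [8, 9, 11] rest on a residual that decreases at every iteration. Numerical evidence in [8] shows that this decrease fails for $\delta\in[1/4,1/2]$. Example 5.2 below shows that it fails for every $\delta<1$, however small $\lambda L$ is.

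We answer the question for the scheme without inertia in which both subproblems are solved over $C$. For a constant step size, the last iterate has the rate $O(n^{-1/2})$ whenever

$$\lambda L<1,\qquad \delta(1+\lambda^2L^2)<2. \tag{1.2}$$

Outside this region the method can fail to converge. The main point is that, although the residual may increase, it never exceeds a fixed multiple of any earlier residual. The constant is independent of the dimension, of $C$ and $h$, and of the distance to the solution set, but we do not optimize it.

The proof compares the orbit with its own time translates. It also evaluates $A$ at points that the algorithm never visits, on a long chord of the orbit, and selects the length of the chord by a pigeonhole argument. Averaging monotonicity over time translates is the idea behind the multipliers of Zames and Falb [14]. That pairwise inequalities do not capture all properties of monotone Lipschitz operators was observed in [15].

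Section 2 collects three tools. Section 3 proves the rate and its sharpness. Section 4 applies it to variational inequalities and to the step size rule of [4]. Section 5 gives two examples, and Section 6 lists what remains open.

## 2. PRELIMINARIES

An operator $A:\mathscr H\to\mathscr H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. Let $\varphi:\mathscr H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $\lambda>0$. The mapping $\operatorname{prox}_{\lambda\varphi}$ is nonexpansive, and

$$p=\operatorname{prox}_{\lambda\varphi}(x)\iff (x-p)/\lambda\in\partial\varphi(p); \tag{2.1}$$

see [16]. The first lemma combines the transportation formula of [17] with an estimate of Monteiro and Svaiter [18]. We include its short proof.

**Lemma 2.1.** *Let $A:\mathscr H\to\mathscr H$ be monotone and $L$-Lipschitz, and let $\bar p=\sum_i t_ip_i$ be a finite convex combination. Then*

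$$\Big\|A\bar p-\sum_i t_iAp_i\Big\|^2\le 4L\sum_{i<j}t_it_j\langle Ap_i-Ap_j,p_i-p_j\rangle .$$

*Proof.* Denote the last sum by $\Sigma$. Put $\bar v=\sum_it_iAp_i$, $r=A\bar p-\bar v$ and $z=\bar p-r/(2L)$. Then

$$0\le\sum_it_i\langle Az-Ap_i,z-p_i\rangle=\langle Az-\bar v,z-\bar p\rangle+\Sigma\le-\frac{\|r\|^2}{2L}+\frac{\|r\|^2}{4L}+\Sigma.\qquad\square$$

**Lemma 2.2.** *Let $0<s<1$ and $0<\delta<2/(1+s^2)$. Put $\rho=1-\delta+\delta s$ if $\delta\le1$, and $\rho=((\delta-1)^2+\delta^2s^2)^{1/2}$ if $\delta>1$. Then $\rho<1$. If $\|q\|\le s\|a\|$ and $\langle q,a\rangle\ge0$, then $\|(1-\delta)a+\delta q\|\le\rho\|a\|$.*

*Proof.* For $\delta\le1$, use the triangle inequality. For $\delta>1$, expand the square, discard the nonpositive cross term, and note that $1-\rho^2=\delta(2-\delta(1+s^2))$. $\square$

Let $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ be the inner product and norm of $\ell^2(\mathbb Z;\mathscr H)$. On this space define

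$$(\Delta_mg)_k=g_{k+m}-g_k,\qquad(\Gamma_\ell g)_k=\frac1\ell\sum_{i=0}^{\ell-1}g_{k+i},\qquad K_\ell=\Gamma_\ell^*\Gamma_\ell .$$

Expanding in powers of the shift gives

$$I-K_\ell=\sum_{m=1}^{\ell-1}\frac{\ell-m}{\ell^2}\,\Delta_m^*\Delta_m,\qquad\sum_{m=1}^{\ell-1}\frac{\ell-m}{\ell^2}<\frac12. \tag{2.2}$$

Since $0\le K_\ell\le I$, we also have

$$\|(I-K_\ell)g\|_2^2\le\langle g,(I-K_\ell)g\rangle_2. \tag{2.3}$$

The next lemma finds a window length for which the forward, backward and centered averages of a sequence almost agree.

**Lemma 2.3.** *Let $g\in\ell^2(\mathbb Z;\mathscr H)$, let $J\ge1$ be an integer, and put $R=4^J$. There is an integer $\ell\in[2^J,R]$ such that $\bar g=K_\ell g$ satisfies*

$$\sum_{k\in\mathbb Z}\Big(\|\bar g_k-(\Gamma_\ell g)_k\|^2+\|\bar g_k-(\Gamma_\ell g)_{k-\ell}\|^2\Big)\le\frac{48\pi^4}{J}\max_{1\le m<R}\|\Delta_mg\|_2^2 .$$

*Proof.* Let $d\nu=\|\hat g(\omega)\|^2d\omega/(2\pi)$ on $[-\pi,\pi]$, where $\hat g$ is the Fourier transform of $g$. Put $\psi(t)=\min\{t,1/t\}^2$.

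We have $\bar g_k=\ell^{-1}\sum_{i=0}^{\ell-1}(\Gamma_\ell g)_{k-i}$. Hence each of the two differences in the statement is an average of translates of the sequences $\pm\Delta_i\Gamma_\ell g$ with $0\le i\le\ell$. The symbols of $\Delta_i$ and $\Gamma_\ell$ are bounded in modulus by $\min\{2,\ell|\omega|\}$ and $\min\{1,\pi/(\ell|\omega|)\}$, respectively. By Plancherel's theorem, the left-hand side is at most $8\pi^2\int\psi(\ell|\omega|)\,d\nu$.

Summing geometric series gives

$$\sum_{j=J+1}^{2J}\psi(2^j|\omega|)\le3\min\{1,R|\omega|\}^2 .$$

The symbol of $I-K_R$ is at least $\min\{1,R|\omega|\}^2/(4\pi^2)$. Indeed, if $R|\omega|\le\pi$, then (2.2) bounds it below by

$$\frac{4\omega^2}{\pi^2}\sum_{m=1}^{R-1}\frac{(R-m)m^2}{R^2}=\frac{4\omega^2}{\pi^2}\cdot\frac{R^2-1}{12}\ge\frac{R^2\omega^2}{4\pi^2}.$$

If $R|\omega|\ge\pi$, then the symbol of $K_R$ is at most $(R\sin(\pi/(2R)))^{-2}\le1/2$.

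Consequently, by (2.2),

$$\sum_{j=J+1}^{2J}\int\psi(2^j|\omega|)\,d\nu\le12\pi^2\langle g,(I-K_R)g\rangle_2\le6\pi^2\max_{1\le m<R}\|\Delta_mg\|_2^2 .$$

Take $\ell=2^j$, where $j$ gives the smallest of the $J$ integrals. $\square$

## 3. MAIN RESULTS

We work under the following conditions.

- **(C1)** $f$ is given by (1.1), where $A:\mathscr H\to\mathscr H$ is monotone and $L$-Lipschitz, and $h:\mathscr H\to\mathbb R$ is convex and continuous.
- **(C2)** $\mathrm{EP}(f)\neq\emptyset$.
- **(C3)** $0<\underline\lambda\le\lambda_n\le\overline\lambda$ for all $n$, and $s:=\overline\lambda L$ satisfies $s<1$ and $0<\delta<2/(1+s^2)$.
- **(C4)** $V:=\overline\lambda^{-1}\sum_{n\ge0}|\lambda_{n+1}-\lambda_n|<\infty$.

Put $\kappa=\underline\lambda/\overline\lambda$, and let $\rho$ be as in Lemma 2.2.

### 3.1. The algorithm and its one-step estimates

---

**Algorithm 3.1**

**Initialization:** Choose $\delta>0$ and $x_0\in\mathscr H$, and set $n=0$.

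**Step 1.** Compute $y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2\}$.

**Step 2.** Compute $x_{n+1}=\arg\min_{y\in C}\{\delta\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\}$.

Increase $n$ by one and return to **Step 1**.

---

**Remark 3.1.** (i) This is Algorithm 3.4 of [4] without inertia and with $C$ in place of the half-space $T_n$. If $C=\mathscr H$, the subgradient chosen in [4, Remark 3.2 (iii)] gives $T_n=\mathscr H$, so the second steps coincide.

(ii) Let $\varphi$ be the sum of $h$ and the indicator function of $C$. Then $\mathrm{EP}(f)=\{p:-Ap\in\partial\varphi(p)\}$, and

$$y_n=\operatorname{prox}_{\lambda_n\varphi}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\operatorname{prox}_{\delta\lambda_n\varphi}(x_n-\delta\lambda_nAy_n). \tag{3.1}$$

The proofs use only that $\varphi$ is proper, convex and lower semicontinuous. We call $\|x_n-y_n\|$ the *residual*. It vanishes exactly when $x_n\in\mathrm{EP}(f)$.

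In Lemmas 3.1–3.3 and in the proof of Theorem 3.1, we assume (C1)–(C4) and replace $(A,\varphi,\lambda_n)$ by $(\overline\lambda A,\overline\lambda\varphi,\lambda_n/\overline\lambda)$. The iterates do not change, and now $L=s$ and $\kappa\le\lambda_n\le1$. Set

$$a_n=x_n-y_n,\qquad b_n=x_{n+1}-y_n,\qquad g_n=\frac{x_n-x_{n+1}}\delta,$$

$$e_n=a_n-g_n,\qquad q_n=\lambda_n(Ax_n-Ay_n).$$

Thus $b_n=a_n-\delta g_n$ and $\delta e_n=b_n-(1-\delta)a_n$. By (2.1),

$$u_n:=\frac{a_n}{\lambda_n}-Ax_n\in\partial\varphi(y_n),\qquad v_n:=\frac{g_n}{\lambda_n}-Ay_n\in\partial\varphi(x_{n+1}).$$

Define

$$B_n(z)=\varphi(z)-\varphi(x_{n+1})-\langle v_n,z-x_{n+1}\rangle,\qquad\varepsilon_n=B_n(y_n).$$

The function $B_n$ is convex and nonnegative, and it vanishes at $x_{n+1}$. Since $u_n-v_n\in\partial B_n(y_n)$ and $\lambda_n(v_n-u_n)=q_n-e_n$, we have

$$\lambda_n\varepsilon_n\le\lambda_nB_n(z)+\langle q_n-e_n,z-y_n\rangle,\quad\forall z\in\mathscr H. \tag{3.2}$$

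For $z,z'\in\operatorname{dom}\varphi$, the definition of $B_n$ gives

$$\langle v_j-v_k,z-z'\rangle=B_k(z)-B_j(z)-B_k(z')+B_j(z'). \tag{3.3}$$

Finally, put

$$M_{k,j}=M_{j,k}=\langle Ay_j-Ay_k,y_j-y_k\rangle+B_j(y_k)+B_k(y_j).$$

All three summands are nonnegative. Taking $z=y_j$ and $z'=y_k$ in (3.3) shows that

$$\Big\langle\frac{g_j}{\lambda_j}-\frac{g_k}{\lambda_k},\,y_j-y_k\Big\rangle=M_{k,j}-\varepsilon_j-\varepsilon_k. \tag{3.4}$$

**Lemma 3.1.** *For all $n\ge0$ and $p\in\mathrm{EP}(f)$:*

1. $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\rho^2)\|a_n\|^2$;
2. $\|b_n\|\le\|a_n\|$, $\ \max\{\|g_n\|,\|e_n\|\}\le2\|a_n\|/\delta$, *and* $\lambda_n\varepsilon_n\le\|a_n\|^2/\delta$;
3. $\|a_{n+1}\|\le5\|a_n\|/\kappa$.

*Proof.* Let $w=(1-\delta)a_n+\delta q_n$. By Lemma 2.2, $\|w\|\le\rho\|a_n\|$. Taking $z=x_{n+1}$ in (3.2) gives

$$0\le\delta\lambda_n\varepsilon_n\le\langle w-b_n,b_n\rangle.$$

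Hence $\|b_n\|\le\|w\|$, and (2) follows.

Next, $\langle v_n,y_n-p\rangle=B_n(p)-\varepsilon_n+\varphi(y_n)-\varphi(p)$. Monotonicity of $A$ and the inclusion $-Ap\in\partial\varphi(p)$ then give $\langle g_n,y_n-p\rangle\ge-\lambda_n\varepsilon_n$. Therefore

$$\begin{aligned}\|x_{n+1}-p\|^2-\|x_n-p\|^2&=-2\delta\langle g_n,y_n-p\rangle+\|b_n\|^2-\|a_n\|^2\\&\le2\langle w,b_n\rangle-\|b_n\|^2-\|a_n\|^2\le\|w\|^2-\|a_n\|^2,\end{aligned}$$

which proves (1).

For (3), the mapping $r(x)=x-\operatorname{prox}_{\lambda_{n+1}\varphi}(x-\lambda_{n+1}Ax)$ is $3$-Lipschitz. Since $y_n=\operatorname{prox}_{\lambda_{n+1}\varphi}(y_n+\lambda_{n+1}u_n)$, we have

$$\|r(y_n)\|\le\|Ay_n+u_n\|=\|a_n-q_n\|/\lambda_n\le2\|a_n\|/\kappa.$$

So $\|a_{n+1}\|=\|r(x_{n+1})\|\le2\|a_n\|/\kappa+3\|b_n\|$. $\square$

### 3.2. Comparison of the orbit with its translates

Extend $a=\{a_n\}$, $g=\{g_n\}$ and $e=\{e_n\}$ by zero to negative indices. By Lemma 3.1 these sequences belong to $\ell^2(\mathbb Z;\mathscr H)$, and the quantities

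$$S=\sup_n\|a_n\|,\qquad E=\sum_{n\ge0}\big(\|e_n\|^2+\lambda_n\varepsilon_n\big),\qquad N=\|a_0\|^2+VS^2$$

are finite. Our aim is to bound $E$ by a multiple of $N$.

From now on, $c$ denotes a positive constant that depends only on $(s,\delta,\kappa)$ and may change from line to line. We write $O_m(N)$ for a quantity whose absolute value is at most $N$ times a constant depending only on $(s,\delta,\kappa,m)$. By Lemma 3.1 (2) and (3),

$$\|a_k\|^2+\|g_k\|^2+\|e_k\|^2+\varepsilon_k=O_m(N),\qquad0\le k\le2m. \tag{3.5}$$

**Lemma 3.2.** *For every $m\ge1$,*

$$2\sum_{k\ge0}\lambda_kM_{k,k+m}+(2-\delta)\|\Delta_mg\|_2^2+2\langle\Delta_mg,\Delta_me\rangle_2\le4\sum_{k\ge0}\lambda_k\varepsilon_k+O_m(N), \tag{3.6}$$

$$\sum_{k\ge0}M_{k,k+m}+\|\Delta_mg\|_2^2\le cE+O_m(N). \tag{3.7}$$

*Moreover, $S^2\le c(E+N)$.*

*Proof.* Let $k\ge0$ and $j=k+m$. Use $x_{n+1}=x_n-\delta g_n$ and $x_n=y_n+g_n+e_n$ for $n=j,k$. This gives

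$$\frac{\|x_{j+1}-x_{k+1}\|^2-\|x_j-x_k\|^2}{\delta}+Q_k=-2\langle g_j-g_k,y_j-y_k\rangle,$$

where

$$Q_k=(2-\delta)\|g_j-g_k\|^2+2\langle g_j-g_k,e_j-e_k\rangle.$$

By (3.4),

$$\langle g_j-g_k,y_j-y_k\rangle=\lambda_kM_{k,j}-\lambda_k\varepsilon_k-\lambda_j\varepsilon_j+(\lambda_j-\lambda_k)\Big(\Big\langle\frac{g_j}{\lambda_j},y_j-y_k\Big\rangle+\varepsilon_j\Big).$$

Since $\|y_j-y_k\|\le4mS$, the last term has modulus at most $cmS^2|\lambda_j-\lambda_k|$. Its sum over $k$ is thus at most $cm^2VS^2$ in modulus. Also, $\|x_m-x_0\|^2=O_m(N)$ by (3.5). Summation over $k<n$ yields, uniformly in $n$,

$$\frac{\|x_{n+m}-x_n\|^2}{\delta}+\sum_{k=0}^{n-1}\big(2\lambda_kM_{k,k+m}+Q_k\big)\le4\sum_{k\ge0}\lambda_k\varepsilon_k+O_m(N). \tag{3.8}$$

Let $n\to\infty$ and add the terms $Q_k$ with $-m\le k<0$, which are $O_m(N)$ by (3.5). This proves (3.6). Since $\|\Delta_me\|_2\le2\|e\|_2$, Young's inequality gives (3.7).

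Finally, take $m=1$ in (3.8) and use $Q_k\ge-\|e_{k+1}-e_k\|^2/(2-\delta)$. We obtain $\|g_n\|^2\le c(E+N)$ for all $n$. The bound on $S$ follows from $a_n=g_n+e_n$. $\square$

The next lemma is the key step. It repeats the computation of Lemma 3.1 after the mean velocity of the orbit has been subtracted from $a_k$ and $g_k$. Fix an integer $\ell$ with $\tau:=1/(\delta\ell)\le1/2$. For $k\ge\ell$, put

$$d_k=\tau(y_{k-\ell}-y_k),\qquad d_k'=\tau(y_k-y_{k+\ell}),\qquad\beta_k=g_k-d_k,$$

and define $\theta_k\ge0$ by

$$\begin{aligned}\theta_k^2={}&\|d_k-d_k'\|^2+\tau^2\|g_{k+\ell}-g_k\|^2+|\lambda_{k+\ell}-\lambda_k|^2S^2\\&+\tau\big(M_{k-\ell,k}+M_{k,k+\ell}+M_{k-\ell,k+\ell}\big).\end{aligned}$$

**Lemma 3.3.** *There is $c_0>0$, depending only on $(s,\delta,\kappa)$, such that for all $k\ge\ell$,*

$$(2-\delta)\|\beta_k\|^2+2\langle e_k,\beta_k\rangle-2\lambda_k\varepsilon_k\ge c_0\big(\|\beta_k\|^2+\|e_k\|^2+\lambda_k\varepsilon_k\big)-c\,\theta_k^2 .$$

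*Proof.* We omit the index $k$ from $d,d',\beta,\theta$. Put

$$\alpha=a_k-d,\qquad\gamma=\alpha-\delta\beta=b_k-(1-\delta)d .$$

Then $e_k=\alpha-\beta$ and $\delta e_k=\gamma-(1-\delta)\alpha$.

**Step 1.** We decompose $q_k$. Let $\tilde q=\lambda_k(Ax_k-A(y_k+d))$. Since $x_k-(y_k+d)=\alpha$, we have $\|\tilde q\|\le s\|\alpha\|$ and $\langle\tilde q,\alpha\rangle\ge0$.

The points $y_k+d$ and $y_k+d-d'$ are convex combinations of $y_{k-\ell},y_k,y_{k+\ell}$, with weights $(\tau,1-\tau,0)$ and $(\tau,1-2\tau,\tau)$. By Lemma 2.1,

$$A(y_k+d)-Ay_k=\tau(Ay_{k-\ell}-Ay_k)+r_1,$$

$$A(y_k+d-d')-Ay_k=\tau(Ay_{k-\ell}-Ay_k)+\tau(Ay_{k+\ell}-Ay_k)+r_2,$$

where $\|r_1\|,\|r_2\|\le2\theta$. The left-hand side of the second line has norm at most $\|d-d'\|\le\theta$. Subtracting, we get

$$\|A(y_k+d)-Ay_k-\tau(Ay_k-Ay_{k+\ell})\|\le5\theta .$$

Furthermore,

$$\lambda_k(Ay_k-Ay_{k+\ell})=\lambda_k(v_{k+\ell}-v_k)+g_k-g_{k+\ell}+(\lambda_{k+\ell}-\lambda_k)\frac{g_{k+\ell}}{\lambda_{k+\ell}} .$$

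It follows that

$$q_k=\tilde q+\lambda_k\tau(v_{k+\ell}-v_k)+r,\qquad\|r\|\le c\theta. \tag{3.9}$$

**Step 2.** We estimate $\varepsilon_k$. The middle term of (3.9) need not be small, but its inner product with a suitable direction has a small upper bound.

Let $t=|1-\delta|\tau\le1/2$. Let $j=k+\ell$ if $\delta<1$, and $j=k-\ell$ otherwise. Put

$$\gamma'=b_k+t(y_j-y_k),\qquad z=\frac{x_{k+1}+ty_j}{1+t}\in\operatorname{dom}\varphi .$$

Then $z-y_k=\gamma'/(1+t)$. We have $\gamma'=\gamma$ if $\delta\ge1$, and $\gamma'=\gamma+(1-\delta)(d-d')$ if $\delta<1$. In both cases $\|\gamma'-\gamma\|\le\theta$.

By convexity, $(1+t)B_k(z)\le tB_k(y_j)\le tM_{k,j}$. Hence (3.2), multiplied by $1+t$, gives

$$\lambda_k\varepsilon_k\le tM_{k,j}+\langle q_k-e_k,\gamma'\rangle. \tag{3.10}$$

Now apply (3.3) to the indices $k+\ell,k$ and the points $z,y_k$. Discarding the two nonpositive terms, we find

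$$\langle v_{k+\ell}-v_k,\gamma'\rangle\le(1+t)\big(B_k(z)+B_{k+\ell}(y_k)\big)\le tM_{k,j}+(1+t)M_{k,k+\ell}. \tag{3.11}$$

Combining (3.9)–(3.11) yields

$$\lambda_k\varepsilon_k\le\langle\tilde q-e_k,\gamma'\rangle+c\theta\|\gamma'\|+3\theta^2.$$

Let $w=(1-\delta)\alpha+\delta\tilde q$. Then $\delta(\tilde q-e_k)=w-\gamma$, and $\|w\|\le\rho\|\alpha\|$ by Lemma 2.2. Replacing $\gamma'$ by $\gamma$, we arrive at

$$\delta\lambda_k\varepsilon_k\le\langle w-\gamma,\gamma\rangle+c\theta(\|\alpha\|+\|\gamma\|+\theta). \tag{3.12}$$

**Step 3.** We have the identity

$$\delta\big((2-\delta)\|\beta\|^2+2\langle e_k,\beta\rangle\big)=\|\alpha\|^2-\|\gamma\|^2.$$

By (3.12), $\delta$ times the left-hand side of the asserted inequality is therefore at least

$$\|\alpha\|^2+\|\gamma\|^2-2\rho\|\alpha\|\|\gamma\|-c\theta(\|\alpha\|+\|\gamma\|+\theta)\ge\frac{1-\rho}2\big(\|\alpha\|^2+\|\gamma\|^2\big)-c\theta^2 .$$

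On the other hand, $\beta$ and $e_k$ are linear combinations of $\alpha$ and $\gamma$ with coefficients depending only on $\delta$. Together with (3.12), this gives

$$\|\beta\|^2+\|e_k\|^2+\lambda_k\varepsilon_k\le c(\|\alpha\|^2+\|\gamma\|^2+\theta^2).$$

The lemma follows. $\square$

### 3.3. The last-iterate rate

**Theorem 3.1.** *Assume (C1)–(C4). There is a constant $\Lambda_0\ge1$, depending only on $(s,\delta,\kappa)$, such that, with $\Lambda=\Lambda_0^{1+V}$, Algorithm 3.1 satisfies*

$$\|x_n-y_n\|\le\Lambda\|x_k-y_k\|,\qquad0\le k\le n. \tag{3.13}$$

*Consequently,*

$$\|x_n-y_n\|\le\frac{\Lambda\operatorname{dist}(x_0,\mathrm{EP}(f))}{\sqrt{(1-\rho^2)(n+1)}},\qquad n\ge0, \tag{3.14}$$

*and $\|x_n-y_n\|=o(n^{-1/2})$ along each orbit.*

*Proof.* Let $J\ge1$ be an integer with $\delta2^J\ge2$, to be fixed in Claim 2. Apply Lemma 2.3 to $g$, obtaining $\ell\in[2^J,4^J]$ and $\bar g=K_\ell g$. Then $\tau=1/(\delta\ell)$ satisfies $\tau\le1/2$ and $\tau\le c/J$. All lags used below are at most $2\cdot4^J$, so the corresponding terms $O_m(N)$ are $O_J(N)$. The constants $c$ do not depend on $J$.

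**Claim 1.**

$$\sum_{k\ge\ell}\big(\theta_k^2+\|d_k-\bar g_k\|^2\big)\le\frac cJE+O_J(N).$$

For $k\ge0$ we have $(\Gamma_\ell g)_k=\tau(x_k-x_{k+\ell})$. Hence, for $k\ge\ell$,

$$d_k=(\Gamma_\ell g)_{k-\ell}+\tau(a_k-a_{k-\ell}),\qquad d_k'=(\Gamma_\ell g)_k+\tau(a_{k+\ell}-a_k).$$

By (3.7) and $a=g+e$, we have $\|\Delta_\ell a\|_2^2\le cE+O_J(N)$. Lemma 2.3 and (3.7) now give

$$\sum_{k\ge\ell}\big(\|d_k-\bar g_k\|^2+\|d_k'-\bar g_k\|^2\big)\le\frac cJE+O_J(N).$$

This also bounds the sum of the terms $\|d_k-d_k'\|^2$. The terms of $\theta_k^2$ that carry a factor $\tau$ or $\tau^2$ are handled by (3.7) with $m=\ell$ and $m=2\ell$. Finally,

$$\sum_{k\ge\ell}|\lambda_{k+\ell}-\lambda_k|^2S^2\le\ell VS^2=O_J(N).$$

**Claim 2.** $E\le cN$.

Discard the nonnegative terms $M_{k,k+m}$ in (3.6), multiply by $(\ell-m)/\ell^2$, and sum over $1\le m<\ell$. By (2.2) and (2.3),

$$(2-\delta)\|g-\bar g\|_2^2+2\langle e,g-\bar g\rangle_2-2\sum_{k\ge0}\lambda_k\varepsilon_k\le O_J(N). \tag{3.15}$$

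Write the left-hand side as a sum over $k\in\mathbb Z$. The terms with $k\le-\ell$ vanish. Those with $-\ell<k<\ell$ involve only indices below $2\ell$, so they contribute $O_J(N)$ by (3.5).

For $k\ge\ell$ we have $g_k-\bar g_k=\beta_k+(d_k-\bar g_k)$. By Lemma 3.3, the $k$-th term is at least

$$c_0\big(\|\beta_k\|^2+\|e_k\|^2+\lambda_k\varepsilon_k\big)-c\theta_k^2-\|d_k-\bar g_k\|\big(4\|\beta_k\|+2\|e_k\|\big).$$

By Young's inequality, this is at least

$$\frac{c_0}2\big(\|e_k\|^2+\lambda_k\varepsilon_k\big)-c\big(\theta_k^2+\|d_k-\bar g_k\|^2\big).$$

Sum over $k\ge\ell$, apply Claim 1, and use (3.5) for the first $\ell$ terms of $E$. We obtain

$$E\le\frac cJE+O_J(N).$$

Now fix $J$, depending only on $(s,\delta,\kappa)$, so that $c/J\le1/2$. Since $E<\infty$, the claim follows.

**Claim 3.** Inequality (3.13) holds.

By Claim 2 and Lemma 3.2, there is $c_1=c_1(s,\delta,\kappa)\ge1$ with

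$$S^2\le c_1(\|a_0\|^2+VS^2).$$

Since $S<\infty$, this implies

$$S\le\sqrt{2c_1}\,\|a_0\|\qquad\text{whenever }V\le1/(2c_1). \tag{3.16}$$

For general $V$, start at the index $k$ and divide the indices into consecutive maximal blocks on which the variation of $\{\lambda_i\}$ is at most $1/(2c_1)$. Each finite block, together with the jump that follows it, carries variation greater than $1/(2c_1)$. So there are at most $1+2c_1V$ blocks.

Consider a block beginning at $k_0$. Restart the algorithm from $x_{k_0}$, and keep the step size constant after the end of the block. This does not change $a_i$ for $i$ in the block, so (3.16) gives $\|a_i\|\le\sqrt{2c_1}\|a_{k_0}\|$ there. Passing to the next block costs a factor of at most $5/\kappa$, by Lemma 3.1 (3). Thus (3.13) holds with $\Lambda_0=(5\sqrt{2c_1}/\kappa)^{2c_1}$.

**Claim 4.** The rates hold.

For $p\in\mathrm{EP}(f)$, inequality (3.13) and Lemma 3.1 (1) give

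$$(n+1)\|a_n\|^2\le\Lambda^2\sum_{k=0}^n\|a_k\|^2\le\frac{\Lambda^2\|x_0-p\|^2}{1-\rho^2},$$

which is (3.14). Similarly, $\frac n2\|a_n\|^2\le\Lambda^2\sum_{k\ge n/2}\|a_k\|^2\to0$. $\square$

For constant step sizes, neither the parameter range nor the exponent can be improved.

**Theorem 3.2.** *Let $L,\lambda,\delta>0$ and $\lambda_n\equiv\lambda$. The following statements about Algorithm 3.1 are equivalent.*

1. *Condition (1.2) holds.*
2. *There is a constant $\Lambda'$ such that $\|x_n-y_n\|\le\Lambda'\operatorname{dist}(x_0,\mathrm{EP}(f))/\sqrt{n+1}$ for every Hilbert space, every problem satisfying (C1) and (C2), and all $x_0$ and $n$.*
3. *For every such problem and every $x_0$, one has $\|x_n-y_n\|\to0$.*

*Under (1.2), for each $n$ there is a problem in $\mathbb R^2$ satisfying (C1) and (C2) for which*

$$\|x_n-y_n\|\ge\frac{\lambda L\operatorname{dist}(x_0,\mathrm{EP}(f))}{4\sqrt{n+1}}.$$

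*Proof.* Theorem 3.1 gives (1) $\Rightarrow$ (2), and (2) $\Rightarrow$ (3) is clear.

For the remaining assertions, let $s=\lambda L$, $C=\mathscr H=\mathbb R^2\cong\mathbb C$ and $h=0$. Take $Ax=\zeta x/\lambda$, where $\operatorname{Re}\zeta\ge0$ and $0<|\zeta|\le s$. Then $\mathrm{EP}(f)=\{0\}$ and

$$x_n-y_n=\zeta\big(1-\delta\zeta(1-\zeta)\big)^nx_0 .$$

If $s\ge1$, the choice $\zeta=1$ violates (3). For $\zeta=it$ with $t$ real,

$$|1-\delta\zeta(1-\zeta)|^2=1-\delta t^2\big(2-\delta(1+t^2)\big).$$

So $t=s$ violates (3) when $\delta(1+s^2)\ge2$. This proves (3) $\Rightarrow$ (1).

Under (1.2), take $t^2=s^2/(8(n+1))$. The last displayed quantity is then at least $1-1/(2(n+1))$. Bernoulli's inequality gives $\|x_n-y_n\|^2\ge t^2\|x_0\|^2/2$, as required. $\square$

**Remark 3.2.** (i) The lower bound uses the familiar slow rotation; compare [7]. The substance of Theorem 3.2 is the implication (1) $\Rightarrow$ (2).

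(ii) The constant $\Lambda_0$ produced by the proof is very large. For $\delta=1$, the bounds in [8, 9, 11] have much better constants.

(iii) In (3.11) we used that $v_{k+\ell}$ defines a supporting inequality valid at $z$, a point built from the earlier iterate $x_{k+1}$. This is where it matters that Step 2 of the algorithm is solved over $C$. A point of the half-space $T_k$ need not lie in $T_{k+\ell}$, and we make no claim about the half-space version when $C\ne\mathscr H$.

## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEMS

Let $\varphi$ be proper, convex and lower semicontinuous. The mixed variational inequality problem is

$$\text{find }x^*\text{ such that }\langle Ax^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in\mathscr H. \tag{MVI}$$

When $\varphi$ is the indicator function of $C$, scheme (3.1) becomes

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=P_C(x_n-\delta\lambda_nAy_n).$$

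The rate also holds for the optimality measures commonly used in this setting.

**Corollary 4.1.** *Let $A:\mathscr H\to\mathscr H$ be monotone and $L$-Lipschitz, let $p$ solve (MVI), and assume (C3) and (C4). Put*

$$\eta_n=\frac{(1+2/\delta)\Lambda\|x_0-p\|}{\underline\lambda\sqrt{(1-\rho^2)(n+1)}} .$$

*Then the iterates of (3.1) satisfy $\operatorname{dist}\big(0,Ax_{n+1}+\partial\varphi(x_{n+1})\big)\le\eta_n$ and*

$$\langle Ax_{n+1},y-x_{n+1}\rangle+\varphi(y)-\varphi(x_{n+1})\ge-\eta_n\|y-x_{n+1}\|,\quad\forall y\in\mathscr H .$$

*Proof.* By Remark 3.1 (ii), Theorem 3.1 applies. The vector $g_n/\lambda_n+Ax_{n+1}-Ay_n$ belongs to $Ax_{n+1}+\partial\varphi(x_{n+1})$. By Lemma 3.1 (2), its norm is at most $(1+2/\delta)\|a_n\|/\lambda_n$. Now use (3.14) and the subgradient inequality. $\square$

We next consider the non-monotonic rule of [4]. Let $\mu\in(0,1)$ and $\xi_n=1+\zeta_n$, where $\zeta_n\ge0$ and $\sum_n\zeta_n<\infty$. For (1.1), the rule reads

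$$\lambda_{n+1}=\min\left\{\frac{\mu\big(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big)}{2\langle Ax_n-Ay_n,x_{n+1}-y_n\rangle},\ \xi_n\lambda_n\right\}, \tag{4.1}$$

where the first entry is omitted if its denominator is not positive.

**Corollary 4.2.** *Assume (C1) and (C2), and run Algorithm 3.1 with (4.1) from some $\lambda_0>0$.*

1. *If (1.2) holds for $\lambda=\lambda_0\prod_n\xi_n$, then (3.13) and (3.14) hold with constants depending only on $\delta$, $\mu$, $\lambda_0L$ and $\{\xi_n\}$.*
2. *If (1.2) holds for $\lambda=\lim_n\lambda_n$, then $\|x_n-y_n\|=o(n^{-1/2})$.*

*Proof.* The first entry in (4.1) is at least $\mu/L$. Hence

$$\min\{\lambda_0,\mu/L\}\le\lambda_n\le\overline\lambda:=\lambda_0\prod_i\xi_i.$$

The positive increments of $\{\lambda_n\}$ sum to at most $\overline\lambda\sum_n\zeta_n$. Therefore $V\le1+2\sum_n\zeta_n$, and $\lim_n\lambda_n$ exists. Theorem 3.1 gives (1). Since (1.2) is an open condition, (2) follows by applying Theorem 3.1 from a sufficiently late index. $\square$

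## 5. EXAMPLES

**Example 5.1.** The Nash–Cournot bifunction of [2] and [4, Example 5.2] is

$$f(x,y)=\langle Px+Qy+q,y-x\rangle,$$

where $Q$ and $P-Q$ are symmetric and positive semidefinite. It has the form (1.1) with $Ax=(P-Q)x+q$, $h(x)=\langle Qx,x\rangle$ and $L=\|P-Q\|$.

Take $\delta=1.5$, the value favored in [4]. For every closed convex $C$ on which the problem is solvable, Algorithm 3.1 satisfies (3.14) for each constant step size with $\lambda L<1/\sqrt3$. By comparison, the condition $\delta<2/(1+\mu)$, read with $\mu=\lambda L$, allows $\lambda L<1/3$.

**Example 5.2.** We show that $\Lambda=1$ is impossible in (3.13) for every $\delta\in(0,1)$, even without constraints. Let $C=\mathscr H=\mathbb R^2$, $h=0$, $\lambda_n\equiv1$ and $\eta\in(0,1)$. Define

$$A(t_1,t_2)=(-1+\eta t_2,\,-\eta t_1)+\frac{\eta}{1-\delta}\max\{t_1+t_2-\delta,0\}\,(1,1).$$

This operator is the sum of a constant, a skew linear map and the gradient of a convex function, so it is monotone. Its Lipschitz constant is at most $3\eta/(1-\delta)$, which can be made arbitrarily small. It vanishes at $(m/\eta,(1-m)/\eta)$, where $m=(1-\eta\delta)/(1-\delta)$.

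Starting from $x_0=0$, we find

$$y_0=(1,0),\qquad Ay_0=(\eta-1,0),\qquad x_1=(\delta(1-\eta),0).$$

Hence

$$\|x_1-y_1\|^2=\|Ax_1\|^2=1+\eta^2\delta^2(1-\eta)^2>1=\|x_0-y_0\|^2 .$$

## 6. CONCLUSIONS

For monotone Lipschitz mixed variational inequalities, with both subproblems solved over the feasible set, rescaling the second step does not change the order of the last-iterate rate. With a constant step size, the rate $O(n^{-1/2})$ holds on exactly the region (1.2), which is also the region where convergence is guaranteed. It survives non-monotonic step sizes of bounded variation in a compact part of that region.

We have not determined the best constant in (3.13). Our argument also does not cover inertial terms, the half-space step with $C\neq\mathscr H$, bifunctions outside the class (1.1), or runs of (4.1) whose limiting step size violates (1.2).
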